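# Sign Recovery without a Signal Gap: How Private Can a Deterministic Algorithm Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The median divide-and-conquer (Med-DC) sign estimator is deterministic, yet with high probability no small group of records can change its output. This guarantee requires every nonzero mean to be large, a condition on the very parameter being estimated. We ask what any deterministic algorithm can guarantee without it. Consider $N$ observations in $\mathbb R^p$ with bounded third moments and an $s$-sparse mean, and suppose that all zeros and all signals of size at least $\alpha$ must be identified. We show that the minimax probability that some $k$ records can change the output is

$$\min\Big\{1,\ k\sqrt{\frac{\log(2s)}{N}}+\frac{k\sqrt s}{\alpha^{3/2}N}\Big\},$$

up to a factor $O(\log(Np))$. When $s^2\log(Ns)\le\alpha^3N$, the rate is exact up to constants and is attained in polynomial time. Every coordinate-wise rule, including Med-DC, has failure probability at least of order $\min\{1,ks/\sqrt N\}$. For constant $\alpha$ and $k$, the sparsity that can be handled therefore rises from $\sqrt N$ to nearly $N^2$.

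## 1 Introduction

Differential privacy (Dwork et al., 2006) limits the effect of one record on the distribution of a released statistic, and a nonconstant algorithm can satisfy it only by randomizing. The Med-DC paper (Anonymous, n.d.) proposes a guarantee that a deterministic algorithm can meet. With high probability over the sample, the output should be the same on all nearby datasets. We study the probability that this fails. Let $H(\mathbb X,\mathbb X')$ be the number of records in which two datasets differ.

**Definition 1.** *(Leakage probability) A Borel map $\mathcal A$ from $(\mathbb R^p)^N$ to a finite set is $k$-stable at $\mathbb X$ if $\mathcal A(\mathbb X')=\mathcal A(\mathbb X)$ whenever $H(\mathbb X,\mathbb X')\le k$. Its leakage probability under a distribution $P$ is*

$$\gamma_k(\mathcal A,P)=\mathbb P_{\mathbb X\sim P^N}\big(\mathcal A\text{ is not }k\text{-stable at }\mathbb X\big).$$

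This guarantee relies on i.i.d. sampling and does not imply differential privacy. It implies the random differential privacy of Hall et al. (2013), and it shares its motivation with noiseless privacy (Bhaskar et al., 2011).

Med-DC thresholds the sample mean on each of $m$ machines and takes the coordinate-wise median of the resulting signs. Its leakage is proved to be small when every nonzero mean is well above the threshold. In that case there is only one acceptable answer, and a robust estimator returns it on all nearby datasets. With weak signals there are many acceptable answers, and the algorithm has to switch between them somewhere. How small can the leakage be if privacy must hold there too?

Earlier work addresses related questions. Thakurta & Smith (2013), Liu et al. (2022) and Gu & Cai (2026) obtain differentially private support or sign selection using randomization. Canonne et al. (2025) and Ghentiyala et al. (2026) reduce the number of random bits in private query release by rounding. Cohen et al. (2026) study deterministic adaptive data analysis, which does not require exact stability. Chakraborty et al. (2026) study trade-offs between stability and risk. The closest formulation is the empirical sensitivity of Iverson et al. (2026), which also combines a random sample with worst-case replacements. They determine, up to logarithms, how far a Gaussian mean estimator must move. Our question is how often a discrete estimator must move at all, and to our knowledge its dependence on dimension has not been determined.

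Our results are as follows.

- **Minimax rate.** We prove the rate in the abstract for all sparsity levels and group sizes, down to signals of order $\sqrt{\log(2p)/N}$. The lower bound covers every deterministic algorithm.
- **Logarithmic cost of dimension.** A polynomial-time rule has leakage $O(k\sqrt{\log(2s)/N})$ in large samples. The factor $\sqrt{\log(2s)}$ is necessary.
- **Privacy under misspecification.** Our uniform leakage bounds hold for every distribution with no atom heavier than $1/2$. They need no sparsity, moment or signal condition.
- **Suboptimality of coordinate-wise rules.** Med-DC, and any other rule that treats coordinates separately, has leakage growing linearly in $s$.

**Notations.** Write $\mathcal Q_\lambda(x)=\mathrm{sgn}(x)\mathbb I(|x|>\lambda)$. Scalar maps act on vectors coordinate-wise. For $v\in\mathbb R^p$, $|v|_{(j)}$ is the $j$-th largest absolute entry, with $|v|_{(p+1)}=0$. For a set $A$ of datasets, $A^+$ is the set of datasets within Hamming distance one of $A$. The letters $c,C$ denote positive absolute constants that may change between occurrences. Throughout, $1\le s\le p$, $1\le k\le N$ and $0<\alpha\le1/10$.

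## 2 Private Sign Recovery with Weak Signals

### 2.1 Dithered Selection

Let $n=\lfloor N/2\rfloor$ and $B=8/\sqrt\alpha$. Let $\psi$ clip a number to $[-B,B]$ and then round it toward zero to a multiple of $\alpha/32$. From the first $n$ records, compute

$$\hat\mu=\frac1n\sum_{i=1}^n\psi(X_i).$$

Replacing one record changes each coordinate of $\hat\mu$ by at most $\Delta=2B/n$.

Call a map $f:(\mathbb R^p)^n\to\{-1,0,1\}^p$ *faithful* if, whenever $|\hat\mu|_{(s+1)}\le\alpha/4$,

$$f_l=0\ \text{ if }|\hat\mu_l|\le\alpha/4,\qquad f_l=\mathrm{sgn}(\hat\mu_l)\ \text{ if }|\hat\mu_l|\ge3\alpha/4.$$

No faithful map is stable everywhere, so we use several.

**Definition 2.** *(Cover) A $(K,D)$-cover consists of $K\ge2$ faithful Borel maps $f_r$ and real Borel functions $d_r$ on $(\mathbb R^p)^n$ such that:*

*(a) replacing one record changes each $d_r$ by at most $1$;*

*(b) for every $k$, the map $f_r$ is $k$-stable wherever $d_r>k$;*

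*(c) $\max_rd_r\ge D>0$ on every dataset.*

The *threshold cover* is a first example. Put

$$f_0=\mathcal Q_{\alpha/2}(\hat\mu)\,\mathbb I\big(|\hat\mu|_{(s+1)}\le\alpha/4\big),\qquad d_0=\big(|\hat\mu|_{(s+1)}-\alpha/4\big)/\Delta.\tag{1}$$

Divide $(3\alpha/8,5\alpha/8)$ into $s+1$ equal open intervals with midpoints $t_1,\dots,t_{s+1}$, and put

$$f_r=\mathcal Q_{t_r}(\hat\mu),\qquad d_r=\min_l\big||\hat\mu_l|-t_r\big|/\Delta.\tag{2}$$

The remaining records are used to choose a member of the cover.

> **Algorithm 1** Dithered selection.
>
> **Input:** The dataset and a $(K,D)$-cover.
>
> 1. Set $b=\lfloor\min\{N/4,\ D^2/(32\log(KN))\}\rfloor$. If $b<8\log K$, return the value of the first map in the cover.
> 2. Take fixed vectors $h_r\in\{-1,1\}^b$, one for each map, any two of which differ in at least $b/8$ positions.
> 3. For $i\le b$, set $\xi_i=1$, $0$ or $-1$ according as $X_{n+2i}$ is lexicographically greater than, equal to or less than $X_{n+2i-1}$.
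> 4. Let $R$ be the smallest index maximizing $d_r+\langle h_r,\xi\rangle$.
>
> **Output:** $f_R(X_1,\dots,X_n)$.

The vectors in Step 2 can be found in time polynomial in $K$ and $b$. Let $b_0=\lceil8\log K\rceil$. By Hoeffding's inequality, a Hamming ball of radius $b_0/4$ occupies at most a fraction $e^{-b_0/8}\le1/K$ of $\{-1,1\}^{b_0}$. Greedy search therefore finds $K$ words at mutual distance at least $b_0/4$. Repeat each word $\lfloor b/b_0\rfloor$ times and pad with ones.

### 2.2 Intuition Behind Dithered Selection

**Recovery.** All members of a cover agree on coordinates that are clearly zero or clearly nonzero. Accuracy does not depend on which member is chosen.

**Privacy.** Maximizing $d_r$ alone would choose a stable map, but the choice itself could be unstable. The terms $\langle h_r,\xi\rangle$ separate near ties. One record moves each of them by at most $2$, while the best score typically leads by at least a constant times $\sqrt{b/\log K}$.

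**Connection with rounding and random shifts.** The threshold cover is a shifted-grid construction in the spirit of Hoza & Klivans (2018). The margins $d_r$ are distances to instability as in Thakurta & Smith (2013). Conroy & Filtser (2025) turn covers into padded partitions by adding random shifts to such margins. Our shifts come from the data, through the pairing device of von Neumann (1951), and so they must themselves withstand replacements. The estimate that ensures this, Lemma 5, is related to the analysis of decoding regions by Tillich & Zémor (2000).

### 2.3 Theory of Dithered Selection

We use the third-moment class of the Med-DC paper, restricted to sparse means and with heavy atoms excluded:

$$\mathcal P_s=\Big\{P:\ \mu=\mathbb E_PX\text{ is }s\text{-sparse},\ \ \max_l\mathbb E_P|X_l-\mu_l|^3\le1,\ \ \sup_xP(\{x\})\le\tfrac12\Big\}.$$

A sign vector $y$ is *$\alpha$-correct* if $y_l=\mathrm{sgn}(\mu_l)$ for every $l$ with $\mu_l=0$ or $|\mu_l|\ge\alpha$. Weak signals may thus be reported in any way, but they must not spoil the other coordinates. An algorithm is *$\alpha$-accurate* if its output is $\alpha$-correct with probability at least $19/20$ under every $P\in\mathcal P_s$. For the upper bounds we assume

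$$\alpha\ge C_0\sqrt{\log(2p)/N},\tag{3}$$

where $C_0$ is a sufficiently large absolute constant. In particular, $N\ge100$ and $\alpha\ge N^{-1/2}$.

**Theorem 1.** *(Sign recovery) For any cover and any $P\in\mathcal P_s$, the output of Algorithm 1 is $\alpha$-correct with probability at least $1-2pe^{-cN\alpha^2}$. Hence the algorithm is $\alpha$-accurate under (3). If all nonzero means have magnitude at least $\alpha$ and $k\le c\alpha^{3/2}N$, then also $\gamma_k\le2pe^{-cN\alpha^2}$.*

The last assertion is a guarantee of the type known for Med-DC. The next result needs no signal gap.

**Proposition 1.** *(Privacy of dithered selection) Let $P$ be any distribution with no atom heavier than $1/2$. With a $(K,D)$-cover, Algorithm 1 satisfies, for all $k$,*

$$\gamma_k\le Ck\sqrt{\log K}\,\Big(\frac1{\sqrt N}+\frac{\sqrt{\log(KN)}}D\Big).$$

**Corollary 1.** *(A polynomial-time rule) The maps (1) and (2) form a cover with $K=s+2$ and $D=\alpha/(8(s+1)\Delta)$. With this cover and $P$ as in Proposition 1,*

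$$\gamma_k\le Ck\sqrt{\frac{\log(2s)}N}\,\Big(1+\sqrt{\frac{s^2\log(Ns)}{\alpha^3N}}\Big).$$

## 3 Minimax Private Sign Recovery

### 3.1 A Cover Built from Deletions

The margin of the threshold cover is of order $\alpha/(s\Delta)$, and we want $\alpha/(\sqrt s\Delta)$. Rounding $\hat\mu$ more cleverly meets a geometric obstacle. Suppose $\mathbb R^s$ is partitioned into cells of unit $\ell_\infty$ diameter and every $\ell_\infty$ ball of radius $\epsilon$ meets at most $K$ cells. Then $K\ge(1+2\epsilon)^s$ (Vander Woude et al., 2023), so polynomial $K$ forces $\epsilon=O(\log s/s)$.

We avoid this obstacle by using the individual records. A replacement can move $\hat\mu$ in exponentially many directions, whereas a deletion can move it in only $n$. We first obtain stability under deletions and then extend it to replacements.

Let $\mathcal U$ be the finite set of arrays $U=(u_1,\dots,u_n)$ with $u_i\in\psi(\mathbb R)^p$. For $I\subseteq\{1,\dots,n\}$, put $\hat\mu_I(U)=n^{-1}\sum_{i\notin I}u_i$, so that $\hat\mu=\hat\mu_\emptyset$. Set

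$$D=\Big\lfloor\frac{\alpha n}{64B\sqrt s}\Big\rfloor=\Big\lfloor\frac{\alpha^{3/2}n}{512\sqrt s}\Big\rfloor.\tag{4}$$

A *rounding map* is a map $G:\mathbb R^p\to\{-1,0,1\}^p$ such that each $G(z)$ equals $\mathcal Q_{\alpha/2}(z+w)$ for some $w$ with $|w|_\infty\le\alpha/16$. An array $U$ is *good* for $G$ if $G(\hat\mu_I(U))$ is the same for all $|I|\le2D$.

> **Algorithm 2** The deletion cover.
>
> **Input:** $U=(\psi(X_1),\dots,\psi(X_n))$ and fixed rounding maps $G_1,\dots,G_{K-1}$.
>
> 1. Define $(f_0,d_0)$ by (1).
> 2. For $r\ge1$, let $\delta_r$ be the Hamming distance from $U$ to the arrays that are good for $G_r$ (infinite if there are none). Set $d_r=(D-\delta_r)_+$.
> 3. If $\delta_r\le D$, set $f_r=G_r(\hat\mu(V))$ for any good $V$ with $H(U,V)\le D$. Otherwise set $f_r=\mathcal Q_{\alpha/2}(\hat\mu(U))$.
>
> **Output:** The pairs $(f_r,d_r)$.

Arguing through common subsamples is familiar in differential privacy (Kohli & Laskowski, 2023; Ghazi et al., 2023). Square-root dependence on dimension also occurs in randomized rounding for a fixed pair of nearby points (Kindler et al., 2008). Here the output must be constant on a whole Hamming ball. We prove that suitable maps $G_r$ exist using correlated sampling (Kleinberg & Tardos, 2002; Angel & Spinka, 2019). They depend only on $N,p,s,\alpha$, so the resulting algorithm is deterministic.

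### 3.2 Theory of the Minimax Leakage

**Theorem 2.** *(Upper bound) Under (3), there is a deterministic algorithm satisfying the conclusions of Theorem 1 such that, for all $k$ and every $P$ with no atom heavier than $1/2$,*

$$\gamma_k\le Ck\Big(\sqrt{\frac{\log(Np)}N}+\frac{\sqrt s\,\log(Np)}{\alpha^{3/2}N}\Big).$$

**Theorem 3.** *(Lower bound) Every deterministic $\alpha$-accurate algorithm $\mathcal A$ satisfies*

$$\sup_{P\in\mathcal P_s}\gamma_k(\mathcal A,P)\ge c\,\Gamma_k,\qquad\text{where }\ \Gamma_k=\min\Big\{1,\ k\sqrt{\frac{\log(2s)}N}+\frac{k\sqrt s}{\alpha^{3/2}N}\Big\}.$$

The two terms have different causes. For the first, topology forces the output to be spread over order $s$ values at some parameter, and isoperimetry then forces a large boundary. The topological step adapts an idea from list replicability (Chase et al., 2023; Dixon et al., 2023).

For the second, the output must follow the mean in $s$ directions, and probability can pass between outputs only through unstable datasets. This resembles fingerprinting (Bun et al., 2018), the mean obstruction of Iverson et al. (2026), and the link between replicability and isoperimetry in Hopkins et al. (2024). The exponent $3/2$ is the usual cost of having only three moments (Kamath et al., 2020).

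Let $\gamma_k^*$ be the infimum of $\sup_{P\in\mathcal P_s}\gamma_k(\mathcal A,P)$ over deterministic $\alpha$-accurate algorithms. Theorems 2 and 3 and Corollary 1 give the following.

**Corollary 2.** *(Minimax rate) Under (3),*

$$c\,\Gamma_k\le\gamma_k^*\le C\log(Np)\,\Gamma_k.$$

*If also $s^2\log(Ns)\le\alpha^3N$, then $\gamma_k^*\asymp\min\{1,k\sqrt{\log(2s)/N}\}$.*

## 4 Comparison with Med-DC

**Proposition 2.** *(Leakage of coordinate-wise rules)*

*(a) Suppose $\mathcal A$ is $\alpha$-accurate and each $\mathcal A_l$ depends only on the $l$-th coordinates of the records. Then $\sup_{P\in\mathcal P_s}\gamma_k\ge c\min\{1,ks/\sqrt N\}$.*

*(b) Med-DC with $m$ machines and any fixed threshold has $\sup_{P\in\mathcal P_s}\gamma_k\ge c\min\{1,ks/\sqrt m\}$.*

The recovery theorem for Med-DC uses a threshold at least of order $m/N$, so it requires $m=O(\alpha N)$. Table 1 uses this restriction.

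Table 1: Sparsity compatible with vanishing leakage, for $k=1$ and $p$ polynomial in $N$, ignoring logarithms.

| | $\alpha$ constant | $\alpha\asymp\sqrt{\log N/N}$ |
|---|---|---|
| Med-DC (necessary) | $s\ll N^{1/2}$ | $s\ll N^{1/4}$ |
| Threshold cover (sufficient) | $s\ll N$ | $s\ll N^{1/4}$ |
| Deletion cover (sufficient) | $s\ll N^2$ | $s\ll N^{1/2}$ |
| Any algorithm (necessary) | $s\ll N^2$ | $s\ll N^{1/2}$ |

The general bounds in Corollary 2 still differ by a logarithm, and we do not know how to evaluate the deletion cover in polynomial time. Our rules also give a trusted server more than the local signs used by Med-DC. Their guarantee concerns the released vector.

## References

O. Angel and Y. Spinka. Pairwise optimal coupling of multiple random variables. arXiv preprint, 2019.

Anonymous. Median DC for sign recovery: Privacy can be achieved by deterministic algorithms. Manuscript under double-blind review, n.d.

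R. Bhaskar, A. Bhowmick, V. Goyal, S. Laxman, and A. Thakurta. Noiseless database privacy. *ASIACRYPT*, 2011.

S. G. Bobkov. An isoperimetric inequality on the discrete cube, and an elementary proof of the isoperimetric inequality in Gauss space. *Annals of Probability*, 1997.

S. G. Bobkov and F. Götze. Discrete isoperimetric and Poincaré-type inequalities. *Probability Theory and Related Fields*, 1999.

M. Bun, J. Ullman, and S. Vadhan. Fingerprinting codes and the price of approximate differential privacy. *SIAM Journal on Computing*, 2018.

C. Canonne, F. Su, and S. Vadhan. The randomness complexity of differential privacy. *ITCS*, 2025.

A. Chakraborty, Y. Luo, and R. F. Barber. Stability and accuracy trade-offs in statistical estimation. arXiv:2601.11701, 2026.

Z. Chase, S. Moran, and A. Yehudayoff. Stability and replicability in learning. *FOCS*, 2023.

E. Cohen, H. Kaplan, Y. Mansour, S. Sapir, U. Stemmer, and E. Tsfadia. Is randomness necessary for adaptive data analysis? arXiv:2607.07085, 2026.

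J. Conroy and A. Filtser. How to protect yourself from threatening skeletons: Optimal padded decompositions for minor-free graphs. *STOC*, 2025.

P. Dixon, A. Pavan, J. Vander Woude, and N. V. Vinodchandran. List and certificate complexities in replicable learning. *NeurIPS*, 2023.

C. Dwork, F. McSherry, K. Nissim, and A. Smith. Calibrating noise to sensitivity in private data analysis. *TCC*, 2006.

B. Ghazi, P. Kamath, R. Kumar, P. Manurangsi, R. Meka, and C. Zhang. User-level differential privacy with few examples per user. *NeurIPS*, 2023.

S. Ghentiyala, P. Kamath, R. Kumar, and P. Manurangsi. Overcoming the randomness-utility trade-off in answering differentially private linear queries. arXiv:2609.02880, 2026.

J. Gu and T. T. Cai. Learning sparse support under differential privacy: Adaptive algorithms and minimax limits. arXiv:2610.05867, 2026.

R. Hall, A. Rinaldo, and L. Wasserman. Random differential privacy. *Journal of Privacy and Confidentiality*, 2013.

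M. Hopkins, R. Impagliazzo, D. Kane, S. Liu, and C. Ye. Replicability in high dimensional statistics. *FOCS*, 2024.

W. Hoza and A. Klivans. Preserving randomness for adaptive algorithms. *RANDOM*, 2018.

V. Iverson, G. Kamath, A. Mouzakis, and A. Smith. Robust statistical estimators with bounded empirical sensitivity. arXiv:2605.21860, 2026.

G. Kamath, V. Singhal, and J. Ullman. Private mean estimation of heavy-tailed distributions. *COLT*, 2020.

G. Kindler, R. O'Donnell, A. Rao, and A. Wigderson. Spherical cubes and rounding in high dimensions. *FOCS*, 2008.

J. Kleinberg and É. Tardos. Approximation algorithms for classification problems with pairwise relationships. *Journal of the ACM*, 2002.

N. Kohli and P. Laskowski. Differential privacy for black-box statistical analyses. *PoPETs*, 2023.

W. Liu, J. Tu, X. Mao, and X. Chen. Majority vote for distributed differentially private sign selection. arXiv:2209.04419, 2022.

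M. Talagrand. Isoperimetry, logarithmic Sobolev inequalities on the discrete cube, and Margulis' graph connectivity theorem. *Geometric and Functional Analysis*, 1993.

A. Thakurta and A. Smith. Differentially private feature selection via stability arguments, and the robustness of the Lasso. *COLT*, 2013.

J.-P. Tillich and G. Zémor. Discrete isoperimetric inequalities and the probability of a decoding error. *Combinatorics, Probability and Computing*, 2000.

J. Vander Woude, P. Dixon, A. Pavan, J. Radcliffe, and N. V. Vinodchandran. Geometry of rounding: Near optimal bounds and a new neighborhood Sperner's lemma. arXiv:2304.04837, 2023.

J. von Neumann. Various techniques used in connection with random digits. *NBS Applied Mathematics Series*, 1951.

## A Technical Lemmas

The unstable set of a Borel map is analytic, hence universally measurable. By inner regularity, the stable part of each level set contains a $\sigma$-compact set of the same measure. Sections and Hamming neighborhoods of $\sigma$-compact sets are again $\sigma$-compact, so we work with such sets.

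For $0<t\le1$, put $\ell(t)=\sqrt{1+\log(1/t)}-1$ and $J(t)=t\ell(t)$, with $J(0)=0$. The first lemma belongs to the family of inequalities of Talagrand (1993), Bobkov (1997) and Bobkov & Götze (1999). We prove the one-sided form we need by their inductive method.

**Lemma 1.** *(Isoperimetry) For every Borel distribution $P$ on $\mathbb R^p$ and every $\sigma$-compact $A\subseteq(\mathbb R^p)^N$,*

$$P^N(A^+\setminus A)\ge J(P^N(A))/\sqrt N.$$

*Proof.* With $u=1+\ell(t)\ge1$, differentiation gives

$$J'=u-1-\frac1{2u}\ge-\frac12,\qquad JJ''=-\frac12\Big(1-\frac1u\Big)\Big(1+\frac1{2u^2}\Big)\ge-\frac12.$$

Since $u$ decreases in $t$, $J$ is concave. For $0<M\le1$ and $0\le t\le M$, we claim that

$$J(t)^2+(M-t)^2\ge\{J(M)+J'(M)(t-M)\}^2.\tag{5}$$

The difference of the two sides vanishes at $t=M$, as does its derivative. Half its second derivative is at least $J'(t)^2+1/2-J'(M)^2$. This is nonnegative, because either $J'(t)\ge J'(M)\ge0$ or $J'(M)^2\le1/4$. This proves (5).

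Let $a=P^N(A)$, which we may assume is positive. If $N=1$, then $A^+$ is the whole space, and $1-a\ge J(a)$ because $J(1)=0$ and $J'\ge-1/2$.

For $N>1$, let $a_x$ and $a_x+\beta_x$ be the measures of the sections of $A$ and $A^+$ at last record $x$. Put $M=\sup_xa_x$. Induction gives $\sqrt{N-1}\,\beta_x\ge J(a_x)$. Every section of $A^+$ contains every section of $A$, so $\beta_x\ge M-a_x$. Squaring, adding and using (5) gives

$$\sqrt N\beta_x\ge J(M)+J'(M)(a_x-M).$$

The integral of the right side over $x$ is $J(M)+J'(M)(a-M)$, which is at least $J(a)$ by concavity. □

**Lemma 2.** *If a Borel map $Y$ takes finitely many values, with probabilities $q_y$ under $P^N$, then*

$$\gamma_k(Y,P)\ge\frac12\sum_{y:q_y>0}q_y\min\{1,k\ell(q_y)/\sqrt N\}.$$

*Proof.* Let $A_{y,0}$ be a $\sigma$-compact subset of full measure in the $k$-stable part of $\{Y=y\}$. Put $A_{y,j+1}=A_{y,j}^+$, so that $A_{y,k}\subseteq\{Y=y\}$. Let $a=P^N(A_{y,0})$ and $t=k\ell(q_y)/\sqrt N$. Since $\ell$ is decreasing, Lemma 1 shows that each of the $k$ enlargements adds measure at least $at/k$. Thus $q_y\ge a(1+t)$, and

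$$q_y-a\ge q_y\,t/(1+t)\ge q_y\min\{1,t\}/2.$$

Sum over $y$. □

**Lemma 3.** *(A dispersed output) Let $(q_y(\theta))_{y\in\{0,1\}^s}$ be a probability vector depending continuously on $\theta\in[0,1]^s$. Suppose that $\sum_{y:y_l\ne\theta_l}q_y(\theta)\le1/20$ whenever $\theta_l\in\{0,1\}$. Then, for some $\theta$, the values $y$ with $q_y(\theta)\le3/(2s+2)$ have total probability at least $1/2$.*

*Proof.* Suppose not, and put $g_y=(q_y-1/(s+1))_+$. If $q_y>3/(2s+2)$, then $g_y\ge q_y/3$. Hence $\sum_yg_y\ge1/6$ everywhere. The continuous map $F=\sum_yg_y\,y/\sum_yg_y$ therefore has $F_l\le0.3$ when $\theta_l=0$ and $F_l\ge0.7$ when $\theta_l=1$.

The Poincaré–Miranda theorem states that a continuous map $[0,1]^s\to\mathbb R^s$ has a zero if, for each $l$, its $l$-th coordinate is nonpositive on $\{\theta_l=0\}$ and nonnegative on $\{\theta_l=1\}$. Applied to $F-z$, it shows that the image of $F$ contains every $z\in[0.3,0.7]^s$.

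However, at most $s$ of the $g_y$ are nonzero at any point. The image thus lies in finitely many affine subspaces of dimension at most $s-1$, a contradiction. □

We will use the following fact twice. If $T$ has mean and variance at most $t>0$, then for every event $E$ and every $\lambda>0$,

$$\mathbb E[T\,\mathbb I_E]\le(1+\lambda)t\,\mathbb P(E)+\mathbb E(T-\mathbb ET-\lambda t)_+\le(1+\lambda)t\,\mathbb P(E)+\frac1{4\lambda}.\tag{6}$$

The last step uses $(x-v)_+\le x^2/(4v)$ for $v>0$.

**Lemma 4.** *(Movement requires boundary) Let $W_1,\dots,W_T$ be i.i.d. $\mathcal N(\theta,I_p)$, with $T\ge1$ fixed. For a $\sigma$-compact set $A$, put $a=\mathbb P_\theta(A)$ and $\beta=\mathbb P_\theta(A^+\setminus A)$. For an absolute constant $C_1$,*

$$|\nabla_\theta a|_2\le C_1T\beta+\tfrac1{12}\mathbb I(a>1/2).$$

*Proof.* Fix a unit vector $v$ and let $Z_i=\langle v,W_i-\theta\rangle$. Then $\partial_va=\mathbb E[\mathbb I_A\sum_iZ_i]$, which vanishes if $a=0$.

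Suppose $0<a\le1/2$. Jensen's inequality gives $\exp(\lambda\mathbb E[\sum_iZ_i\mid A])\le e^{\lambda^2T/2}/a$. Optimizing over $\lambda>0$ and applying Lemma 1,

$$\partial_va\le a\sqrt{2T\log(1/a)}\le C\sqrt T\,J(a)\le CT\beta.$$

Suppose $a>1/2$. Let $A_i$ consist of the datasets that agree with some member of $A$ outside record $i$. Then $A\subseteq A_i\subseteq A^+$, and $\mathbb I_{A_i}$ is independent of $Z_i$. Therefore

$$\partial_va=-\sum_i\mathbb E[\mathbb I_{A_i\setminus A}Z_i]\le\mathbb E\Big[\mathbb I_{A^+\setminus A}\sum_i|Z_i|\Big]\le4T\beta+\frac1{12},$$

by (6) with $\lambda=3$. □

**Lemma 5.** *(Near ties) Let $\xi_1,\dots,\xi_b$ be i.i.d. symmetric variables in $\{-1,0,1\}$ with $\rho=\mathbb P(\xi_i\ne0)\ge1/2$. Let $h_1,\dots,h_K\in\{-1,1\}^b$, $K\ge2$, differ pairwise in at least $b/8$ positions. For any constants $d_r$ and any $t\ge1$, the two largest scores $d_r+\langle h_r,\xi\rangle$ are within $t$ of each other with probability at most $Ct\sqrt{\log K/b}$.*

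*Proof.* Define probability weights $\pi_r\propto\exp\{(d_r+\langle h_r,\xi\rangle)/t\}$, and let $m_i=\sum_r\pi_rh_{r,i}$. On the event $E$ in question, $\max_r\pi_r\le e/(1+e)$. Hence, on $E$,

$$\sum_i(1-m_i^2)=\frac12\sum_{r,r'}\pi_r\pi_{r'}|h_r-h_{r'}|_2^2\ge\frac b4\Big(1-\sum_r\pi_r^2\Big)\ge\frac b{4(1+e)}.\tag{7}$$

We can write $m_i=\tanh(z_i+\xi_i/t)$, where $z_i\in[-\infty,\infty]$ depends only on the other variables $\xi_{-i}$. The function $\tanh'=1-\tanh^2$ varies by a factor at most $e^4$ on any interval of length $2$. Thus

$$\mathbb E[\xi_im_i\mid\xi_{-i}]=\frac\rho2\big\{\tanh(z_i+1/t)-\tanh(z_i-1/t)\big\}\ge\frac1{2e^4t}\,\mathbb E[1-m_i^2\mid\xi_{-i}].$$

Both sides vanish if $z_i$ is infinite. Also, $\sum_i\xi_im_i\le\max_r\langle h_r,\xi\rangle$, and this maximum of sub-Gaussian variables has expectation at most $\sqrt{2b\log K}$. Combining these facts with (7) gives $b\,\mathbb P(E)\le Ct\sqrt{b\log K}$. □

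**Lemma 6.** *(Few rounding maps suffice) Assume (3), and let $D$ be given by (4). There are $(Np)^{13}$ rounding maps such that every $U\in\mathcal U$ with $|\hat\mu(U)|_{(s+1)}\le3\alpha/8$ is good for at least one of them.*

*Proof.* Put $\tau=2\sqrt{\log(Np)}$ and $\sigma=\alpha/(32\tau)$. Let $Z$ have independent $\mathcal N(0,\sigma^2)$ coordinates, each conditioned to lie in $[-\alpha/16,\alpha/16]$. Let $M(y\mid z)=\mathbb P(\mathcal Q_{\alpha/2}(z+Z)=y)$. Draw independent standard exponential variables $E_y$ and define

$$G(z)=\operatorname*{argmin}_{y:\,M(y\mid z)>0}\ E_y/M(y\mid z),$$

breaking ties in a fixed order. Every realization of $G$ is a rounding map.

Fix $U$ as in the statement. Let $\underline M(y)$ and $\overline M(y)$ be the minimum and maximum of $M(y\mid\hat\mu_I(U))$ over $|I|\le2D$. If $E_y/\underline M(y)<E_{y'}/\overline M(y')$ for all $y'\ne y$, then $G(\hat\mu_I(U))=y$ for all these $I$. This event has probability $\underline M(y)/\{\underline M(y)+\sum_{y'\ne y}\overline M(y')\}$. The events for different $y$ are disjoint, so

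$$\mathbb P(U\text{ is good})\ge\frac{\sum_y\underline M(y)}{\sum_y\overline M(y)}.\tag{8}$$

Let $S$ index the $s$ largest absolute entries of $\hat\mu(U)$. By (4), $2DB/n\le\alpha/(32\sqrt s)$. Outside $S$, every coordinate of $\hat\mu_I(U)+Z$ has magnitude at most $3\alpha/8+\alpha/32+\alpha/16<\alpha/2$, and so is reported as zero.

Put $v_I=n^{-1}\sum_{i\in I}u_{i,S}\in\mathbb R^S$, so that $|v_I|_2\le\alpha/32=\sigma\tau$. Let $\varphi$ be the density of $\mathcal N(0,\sigma^2I_s)$. The density of $Z_S$ is $g(w)=\kappa\varphi(w)\mathbb I(|w|_\infty\le\alpha/16)$ for a normalizing constant $\kappa$. Each $M(\cdot\mid\hat\mu_I(U))$ is the image of the density $g(w+v_I)$ under the same map $w\mapsto\mathcal Q_{\alpha/2}(\hat\mu_S+w)$, extended by zeros. Consequently,

$$\sum_y\underline M(y)\ge\int\min_Ig(w+v_I)\,dw,\qquad\sum_y\overline M(y)\le\int\max_Ig(w+v_I)\,dw.$$

Let $\Lambda(w)=\max_{i\le n}|\langle w,u_{i,S}\rangle|/(\sigma B\sqrt s)$. Under $\varphi$, this is the largest absolute value of $n$ centered Gaussian variables, each of variance at most one. Simultaneously for all $|I|\le2D$, we have $|\langle w,v_I\rangle|/\sigma^2\le\tau\Lambda(w)$. Hence

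$$e^{-\tau\Lambda(w)-\tau^2/2}\le\frac{\varphi(w+v_I)}{\varphi(w)}\le e^{\tau\Lambda(w)}.$$

The upper bound gives $\sum_y\overline M(y)\le2n\kappa e^{\tau^2/2}$.

The set $\{\Lambda\le\tau,\ |w|_\infty\le\sigma\tau\}$ has $\varphi$-probability at least $1-2(n+s)e^{-\tau^2/2}\ge1/2$. On this set, $|w+v_I|_\infty\le\alpha/16$ for every $I$. The lower bound therefore gives $\sum_y\underline M(y)\ge\kappa e^{-3\tau^2/2}/2$. By (8),

$$\mathbb P(U\text{ is good})\ge e^{-2\tau^2}/(4n)\ge(Np)^{-10}.$$

Finally, $\psi$ takes at most $64B/\alpha+1\le513N$ values, so $\log|\mathcal U|\le np\log(513N)\le(Np)^2$. Draw $(Np)^{13}$ independent copies of $G$. The probability that some eligible $U$ is good for none of them is at most $\exp\{(Np)^2-(Np)^3\}<1$. □

## B Proof of Main Results

*Proof of Theorem 1.* Fix $l$, put $Z=X_l-\mu_l$, and let $a\in\{0,\alpha,-\alpha\}$. Let $V$ be $a+Z$ clipped to $[-B,B]$. Then

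$$|\mathbb EV-a|\le\mathbb E|a+Z|^3/B^2\le1.1^3\alpha/64\le\alpha/32.$$

Also $\mathrm{Var}(V)\le1$ and $B\alpha\le3$. By Bernstein's inequality, the average of $n$ copies of $V$ is within $\alpha/16$ of $\mathbb EV$, except with probability $2e^{-cN\alpha^2}$. Rounding adds an error of at most $\alpha/32$. Since $\psi$ is nondecreasing, with probability at least $1-2pe^{-cN\alpha^2}$ we have, for all $l$,

$$|\hat\mu_l|\le\alpha/8\ \text{ if }\mu_l=0,\qquad\mathrm{sgn}(\mu_l)\hat\mu_l\ge7\alpha/8\ \text{ if }|\mu_l|\ge\alpha.$$

On this event $|\hat\mu|_{(s+1)}\le\alpha/8$, and every faithful map is $\alpha$-correct. If $k\Delta\le\alpha/8$, every faithful map remains $\alpha$-correct after any $k$ replacements. When there are no weak signals, the only $\alpha$-correct vector is $\mathrm{sgn}(\mu)$. This gives the last assertion. □

*Proof of Proposition 1.* Let $b^*=\min\{N/4,D^2/(32\log(KN))\}$. It suffices to prove $\gamma_k\le Ck\sqrt{\log K/b^*}$. For large $C$ this is trivial if $b<8\log K$ or $k\ge D/2$, so assume neither holds.

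Condition on the first $n$ records, which fixes the $d_r$. The $\xi_i$ are i.i.d. and symmetric, and $\mathbb P(\xi_i=0)=\sum_xP(\{x\})^2\le1/2$. By Hoeffding's inequality,

$$\mathbb P\big(\max_r|\langle h_r,\xi\rangle|>D/4\big)\le2Ke^{-D^2/(32b)}\le2/N.$$

Outside this event, $d_R\ge\max_rd_r-D/2\ge D/2>k$, so $f_R$ is $k$-stable.

One replacement changes each score by at most $2$. Thus $R$ is $k$-stable whenever the best score leads by more than $4k$. By Lemma 5, this fails with probability at most $Ck\sqrt{\log K/b}$. When both $R$ and the selected map are $k$-stable, so is the output. Adding the two failure probabilities and using $b\ge b^*/2$ finishes the proof. □

*Proof of Corollary 1.* The maps are faithful because their thresholds lie in $(3\alpha/8,5\alpha/8)$. One replacement moves each coordinate of $\hat\mu$, and hence each order statistic of $|\hat\mu|$, by at most $\Delta$. This gives (a) and (b) of Definition 2. In particular, if $d_0>k$, then $f_0$ vanishes on the whole Hamming ball of radius $k$.

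For (c), if $|\hat\mu|_{(s+1)}>3\alpha/8$, then $d_0\ge\alpha/(8\Delta)$. Otherwise at most $s$ of the numbers $|\hat\mu_l|$ exceed $3\alpha/8$, so one of the $s+1$ intervals contains none of them. Its midpoint has $d_r\ge\alpha/(8(s+1)\Delta)$. Apply Proposition 1 with $\Delta=16/(n\sqrt\alpha)$. □

*Proof of Theorem 2.* If (4) gives $D=0$, the asserted bound exceeds one for large $C$, and we use the threshold cover. Otherwise, run Algorithm 2 with the maps from Lemma 6. We check that this gives a cover.

First, $f_r$ is well defined. Two good arrays $V,V'$ within distance $D$ of $U$ differ on a set $I$ of at most $2D$ records. Since $\hat\mu_I(V)=\hat\mu_I(V')$,

$$G_r(\hat\mu(V))=G_r(\hat\mu_I(V))=G_r(\hat\mu_I(V'))=G_r(\hat\mu(V')).$$

Next, $|\hat\mu(V)-\hat\mu(U)|_\infty\le D\Delta\le\alpha/32$. Thus, for $r\ge1$, we have $f_r(U)=\mathcal Q_{\alpha/2}(\hat\mu(U)+w)$ with $|w|_\infty\le3\alpha/32$, so $f_r$ is faithful.

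Property (a) follows from the triangle inequality. If $d_r>k$, a nearest good array is within distance $D$ of every array obtained by $k$ replacements, which proves (b). The pair $(f_0,d_0)$ was checked in the previous proof.

For (c), if $|\hat\mu|_{(s+1)}\le3\alpha/8$, Lemma 6 gives an $r$ with $d_r=D$. Otherwise $d_0\ge\alpha/(8\Delta)\ge D$.

We now have a cover with $\log K\le C\log(Np)$ and $D\ge c\alpha^{3/2}N/\sqrt s$. Apply Theorem 1 and Proposition 1. □

*Proof of Theorem 3.* Put $\eta=(10\alpha)^{3/2}\le1$. Regard $\theta\in[0,1]^s$ as a vector in $\mathbb R^p$ by appending zeros. Let $P_\theta$ be the law of

$$X=(1-\zeta)\frac W2+\zeta\,\frac\alpha\eta(\theta+W),$$

where $\zeta\sim\mathrm{Bernoulli}(\eta)$ and $W\sim\mathcal N(0,I_p)$ are independent. This law has mean $\alpha\theta$ and a positive density. Since $\|W_l\|_3<1.2$,

$$\|X_l-\alpha\theta_l\|_3\le0.6+2.2\,\alpha\eta^{-2/3}+\alpha\le0.92.$$

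Hence $P_\theta\in\mathcal P_s$.

Let $Y=(\mathbb I(\mathcal A_l\ne0))_{l\le s}$. It is stable wherever $\mathcal A$ is, so it suffices to bound $\gamma=\sup_\theta\gamma_k(Y,P_\theta)$ from below. Accuracy gives

$$\mathbb P_\theta(Y_l\ne\theta_l)\le1/20\quad\text{whenever }\theta_l\in\{0,1\}.\tag{9}$$

*The first term.* The probabilities $\mathbb P_\theta(Y=y)$ are continuous in $\theta$, so (9) allows us to apply Lemma 3. At the resulting parameter, Lemma 2 gives

$$\gamma\ge\frac14\min\Big\{1,\frac k{\sqrt N}\,\ell\Big(\frac3{2s+2}\Big)\Big\}\ge c\min\Big\{1,k\sqrt{\frac{\log(2s)}N}\Big\}.\tag{10}$$

*The second term.* We may assume $\gamma\le1/4$, since otherwise the theorem holds. Define $A_{y,j}$ as in the proof of Lemma 2. The measures $P_\theta^N$ have the same null sets, so one choice works for every $\theta$. The shells $A_{y,j+1}\setminus A_{y,j}$, over all $y$ and $0\le j<k$, are disjoint. Their union $E$ avoids every $A_{y,0}$, so $\mathbb P_\theta(E)\le\gamma$.

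Consider the smooth vector field

$$F(\theta)=\frac1k\sum_{j=0}^{k-1}\ \sum_{y\in\{0,1\}^s}\mathbb P_\theta(A_{y,j})\,y.$$

Each $F_l$ lies between $\mathbb P_\theta(Y_l=1)-\gamma$ and $\mathbb P_\theta(Y_l=1)$. By (9), $F_l\le0.05$ when $\theta_l=0$ and $F_l\ge0.7$ when $\theta_l=1$. Therefore

$$\int_{[0,1]^s}\operatorname{div}F\,d\theta\ge0.65\,s.\tag{11}$$

To bound the divergence from above, condition on all the $\zeta_i$ and on the records with $\zeta_i=0$. The law of this information does not depend on $\theta$. The other $T=\sum_i\zeta_i$ records, after rescaling, are i.i.d. $\mathcal N(\theta,I_p)$. Gradients of conditional probabilities have norm at most $\sqrt N$, so we may differentiate under the expectation. They vanish when $T=0$.

Apply Lemma 4 to the section of $A_{y,j}$. The neighborhood of this section lies in the section of $A_{y,j+1}$. For each $j$, at most one $y$ has a section of conditional probability above $1/2$. Since $|y|_2\le\sqrt s$, we obtain

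$$\frac{\operatorname{div}F}{\sqrt s}\le\frac1k\sum_{j,y}|\nabla\mathbb P_\theta(A_{y,j})|_2\le\frac{C_1}k\,\mathbb E_\theta[T\,\mathbb I_E]+\frac1{12}\le\frac{C\eta N\gamma}k+\frac16.$$

The last step is (6) with $t=\eta N$ and $\lambda=3C_1$. Comparing with (11) gives $0.65\sqrt s\le C\eta N\gamma/k+1/6$. Hence

$$\gamma\ge\frac{ck\sqrt s}{\alpha^{3/2}N}.$$

Together with (10), this proves the theorem. □

*Proof of Proposition 2.* Use $P=\mathcal N(\mu,I_p/4)$ with $\mu_l=0$ for $l>s$. This distribution belongs to $\mathcal P_s$.

For (a), accuracy and continuity give, for each $l\le s$, a value $\mu_l\in(0,\alpha)$ with $\mathbb P(\mathcal A_l\ne0)=1/2$. By Lemma 2, $\mathcal A_l$ is not $k$-stable with probability at least $x=c\min\{1,k/\sqrt N\}$.

For (b), set $\mu_l$ equal to the threshold for each $l\le s$. The number $V_l$ of machines reporting $+1$ is $\mathrm{Binomial}(m,1/2)$, and Med-DC reports $+1$ exactly when $V_l>m/2$. One replaced record can set its machine's vote arbitrarily. Coordinate $l$ is therefore not $k$-stable when $m/2<V_l\le m/2+k$. By Stirling's formula, this event has probability at least $x=c\min\{1,k/\sqrt m\}$.

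In both cases the $s$ events are independent. The leakage is thus at least $1-(1-x)^s\ge\frac12\min\{1,sx\}$. □
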